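# Ordering balanced scales against stationary careless responding: Limits and constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Welz, Archimbaud, and Alfons (2023) show that a small share of biased respondents can break down the Pearson correlation between rating-scale scores. As one remedy, they suggest balancing positively and negatively worded items. We determine how far this remedy can go for $d$ balanced scales of $J$ items each, administered in $m$ item orders. We assume that order does not affect attentive respondents, and that careless answers ignore item content and form a weakly stationary sequence. A breakdown value of one is then attainable, for suitable $J$ and with unscored filler items allowed, if and only if $d\le 2m$. No fillers are needed when a Hadamard matrix of order $m$ exists. In particular, one fixed order can protect two scales, but never three. For fixed $d>2m$ and score variances bounded away from zero, the best breakdown value is $1-\Theta(J^{-2})$ as $J$ grows through multiples of four. All constructions are explicit.

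## 1 Introduction

Careless respondents can distort the correlation between two scale scores. For centered scores with variance $V$ and range $[-M,M]$, Welz et al. (2023) find that a contamination fraction of $V/(V+M^2)$ suffices to erase a perfect correlation. This *breakdown value* decreases as scales get longer, so they recommend short scales. They also announce that balancing positively and negatively worded items improves robustness, although their manuscript contains no formal result on item wording.

Balance alone does not improve the worst case. If the wording alternates from item to item, a respondent who zigzags between the two extreme categories obtains extreme scores. Much therefore depends on the *order* of the items. Consider two scales $X$ and $Y$, with superscripts indicating the wording, in the order

$$Y^+\ \ Y^-\ \ X^-\ \ X^+\ \ X^+\ \ X^-\ \ Y^+\ \ Y^-. \tag{1}$$

Every weakly stationary answer sequence gives these two scores covariance zero. This covers straightlining, random responding, Markov chains in equilibrium, repeated patterns with a random starting point, and all mixtures of these. Against such respondents, the breakdown value is one.

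We find the exact limit of this phenomenon. Suppose that $d$ balanced scales of $J$ items are administered in $m$ orders, called *forms*. We assume that attentive scores do not depend on the form, and that careless answers are weakly stationary and independent of the form. We prove the following.

1. A design with breakdown value one exists for some $J$ if and only if $d\le 2m$. The construction uses unscored filler items unless a Hadamard matrix of order $m$ exists.
2. For fixed $d>2m$, every design falls short of one by at least a constant times $J^{-2}$. A single form without fillers attains this order.
3. For a single form with $d\ge 8J$ scales, the optimal shortfall has order $J^{-1}$ instead.

The constructions in the last two statements need $J$ to be a multiple of four, sufficiently large in statement 2, and the score variances to be bounded away from zero. Under these assumptions, well-ordered long scales have breakdown values close to one. Some assumption on careless answers is unavoidable: without one, no single form improves on the value of Welz et al. (2023).

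## 2 Literature

### 2.1 Careless Responding and Robust Correlation

Credé (2010) and Huang et al. (2015) show that careless responding can inflate as well as attenuate correlations. Balanced scales are a standard control for acquiescence (Billiet & McClendon, 2000), and Weijters et al. (2013) study biases associated with reversed items, including the role of their position. Biemann et al. (2025) use Markov chains to detect careless answer sequences.

The breakdown value used here is due to Capéraà & Guillem (1997). Raymaekers & Rousseeuw (2021) compute it for correlations of boundedly transformed variables, where it is at most $1/2$, and Welz et al. (2023) extend the calculation to rating scales. Welz et al. (2024) develop a robust polychoric estimator. These works allow arbitrary contamination. We keep Pearson's estimator, restrict the contamination, and optimize the questionnaire. The restriction is what makes values above $1/2$ possible.

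### 2.2 Sequence Design

Several of our tools are classical. Symmetric and antisymmetric vectors are orthogonal with respect to every symmetric Toeplitz matrix (see Cantoni & Butler, 1976), and the same cancellation underlies the skew-symmetric sequences of Golay (1977). Orthogonal families of complementary sequences, and their construction from Hadamard matrices and delays, go back to Tseng & Liu (1972). Our lower bounds use dimension arguments in the spirit of that theory and of Welch (1974). We control variances with Rudin–Shapiro polynomials (Rudin, 1959; Balister, 2019). In experimental design, Cheng & Steinberg (1991) choose run orders to withstand serial dependence.

Our problem differs from the design of complementary sequences in two respects. Different scales must occupy different positions, and only the symmetrized cross-correlations need to vanish. To our knowledge, the resulting threshold for every $m$ and the optimal rates beyond it are new.

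## 3 Methodology

### 3.1 Setup

Answers lie on a finite grid that is symmetric about zero and has endpoints $\pm M$. There are $d\ge2$ scales, each with $J/2$ positively and $J/2$ negatively worded items.

**Definition 1** (Design)**.** A *form* of length $N$ consists of vectors $a_1,\dots,a_d\in\{-1,0,1\}^N$ with disjoint supports, each having $J/2$ entries $+1$ and $J/2$ entries $-1$. Positions outside all supports hold unscored *fillers*. A *design* is a list of $m$ forms $(a_1^f,\dots,a_d^f)$, $f=1,\dots,m$, of the same length, with repetitions allowed.

Each respondent receives a uniformly random form $f$. Answers $Z=(Z_1,\dots,Z_N)$ yield the mean scores

$$S_i=\frac1J\sum_{t=1}^N a^f_{it}Z_t,\qquad i=1,\dots,d.$$

**Assumption 1** (Respondents)**.** *The scores of attentive respondents follow a distribution $F$ that does not depend on the form, with means $\mu_i$, variances $V_i>0$, and correlations $\rho_{ij}$. The answers $Z$ of careless respondents are independent of the form. Their distribution $H$ is weakly stationary: $\mathbb E_H[Z_t]$ does not depend on $t$, and $\mathbb E_H[Z_sZ_t]$ depends only on $|s-t|$.*

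The class $\mathcal H$ of such distributions is convex and compact. By balance, $\mathbb E_H[S_i]=0$ for all $H\in\mathcal H$. Put $h_{ij}=\mathbb E_H[S_iS_j]$, where the expectation includes the random form. We describe a design by the largest covariance and the largest variance that careless respondents can produce:

$$\delta=\max_{i\ne j}\max_{H\in\mathcal H}\frac{|h_{ij}|}{M^2},\qquad \lambda=\max_{i}\max_{H\in\mathcal H}\frac{h_{ii}}{M^2}.$$

The Cauchy–Schwarz inequality gives $0\le\delta\le\lambda\le1$.

### 3.2 Robustness Measures

Let $G$ be the score distribution when a fraction $\varepsilon\in[0,1)$ of respondents is careless. Write $T_{ij}(G)$ for the Pearson correlation of $S_i$ and $S_j$ under $G$. The *maximum bias* is $\max_{H\in\mathcal H}|T_{ij}(G)-\rho_{ij}|$. The next definition adapts Definition 2 of Welz et al. (2023) to the class $\mathcal H$, to several scales, and to correlations of either sign.

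**Definition 2** (Breakdown value)**.** Let $X$ be a score with mean $\mu$ and variance $V>0$, and let each $S_i$ equal $X$ or $-X$ under $F$. The breakdown value $\varepsilon^*$ of a design is the infimum of all $\varepsilon\in(0,1)$ such that $\rho_{ij}T_{ij}(G)\le0$ for some choice of these signs, some $i\neq j$, and some $H\in\mathcal H$. If there is no such $\varepsilon$, then $\varepsilon^*=1$.

Both measures are governed by $\delta$ and $\lambda$. All proofs are in the appendix.

**Proposition 1.** *Under Assumption 1, and with $\kappa=\varepsilon/(1-\varepsilon)$,*

$$T_{ij}(G)=\frac{\rho_{ij}\sqrt{V_iV_j}+\varepsilon\mu_i\mu_j+\kappa h_{ij}}{\sqrt{V_i+\varepsilon\mu_i^2+\kappa h_{ii}}\,\sqrt{V_j+\varepsilon\mu_j^2+\kappa h_{jj}}}. \tag{2}$$

*(a) The breakdown value is the unique solution in $(0,1]$ of $(1-\varepsilon)(V+\varepsilon\mu^2)=\varepsilon\delta M^2$. It equals $V/(V+\delta M^2)$ if $\mu=0$, and in general*

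$$\delta/2\le 1-\varepsilon^*\le \delta M^2/V.$$

*(b) If $\mu_i=\mu_j=0$ and $V_i=V_j=V$, then*

$$\frac{|\rho_{ij}|\,\kappa M^2}{JV+\kappa M^2}\le\max_{H\in\mathcal H}|T_{ij}(G)-\rho_{ij}|\le\frac{\kappa M^2}{V}\big(\delta+|\rho_{ij}|\lambda\big).$$

For $\delta=1$, part (a) recovers the breakdown value of Welz et al. (2023). Improving their value thus amounts to making $\delta$ small.

**Remark 1.** The term $\varepsilon\mu_i\mu_j$ in (2) reflects the difference in means between attentive and careless respondents (cf. Huang et al., 2015). No item order removes it. If $\delta=0$ and $\rho_{ij}\mu_i\mu_j\ge0$, then a nonzero correlation $\rho_{ij}$, however weak, keeps its sign for every $\varepsilon<1$.

### 3.3 Main Results

Assumption 1 is in force throughout this section. We begin with the lower bounds.

**Theorem 1** (Lower bounds)**.** *Every design with $m$ forms, with or without fillers, satisfies the following.*

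*(a) If $d>2m$, then $\delta\ge 1/(mJ^2)$.*

*(b) We have $\delta+\lambda/d\ge 1/(4mJ)$. In particular, $\delta\ge1/(8mJ)$ if $d\ge 8mJ$.*

Part (a) needs only very simple respondents, who choose a random string of extreme answers and repeat it. The next theorem shows that the threshold $2m$ is exact for every $m$. Recall that a Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. One exists, for example, whenever $m$ is a power of two, including $m=1$.

**Theorem 2** (Breakdown value one)**.** *For every $m\ge1$ there are positive integers $w_m$ and $c_m$ with the following property. If $d\le2m$ and $4w_m$ divides $J$, then some design with $m$ forms of length $N\le c_m dJ$ has*

$$\delta=0\qquad\text{and}\qquad\lambda\le 24w_m/J.$$

*If a Hadamard matrix of order $m$ exists, one can take $w_m=1$ and use no fillers.*

Beyond the threshold, one form already attains the orders in $J$ given by Theorem 1.

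**Theorem 3** (One form, any number of scales)**.** *Let $J$ be a multiple of four. There are single forms without fillers that have the following properties.*

*(a) For every $d\ge2$, one can achieve $\delta\le\lambda\le24/J$.*

*(b) For every $d\ge3$ there are constants $C_d$ and $L_d$ such that one can achieve $\delta\le C_d/J^2$ whenever $J\ge L_d$. One can take $C_3=16$ and $L_3=8$.*

*(c) If $d\geq 3$ and $J=bL$, where $b$ is a positive integer and $L\ge L_d$ is a multiple of four, one can achieve both $\delta\le 6bC_d/J^2$ and $\lambda\le6/b$.*

Part (c) shows that a slight loss in $\delta$ suffices to make the careless variance vanish as well. Combining the three theorems with Proposition 1 gives the limits of the breakdown value.

**Corollary 1.** *Let $J$ be a multiple of four, let $V\ge v>0$, and let $\varepsilon^*_{\mathrm{opt}}$ be the supremum of $\varepsilon^*$ over all designs with $m$ forms.*

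*(a) If $d\le2m$ and $4w_m$ divides $J$, then $\varepsilon^*_{\mathrm{opt}}=1$, and this value is attained.*

*(b) If $d>2m$ and $J\ge L_d$, then*

$$\frac1{2mJ^2}\le1-\varepsilon^*_{\mathrm{opt}}\le\frac{C_dM^2}{vJ^2}.$$

*(c) If $d\ge8mJ$, then*

$$\frac1{16mJ}\le1-\varepsilon^*_{\mathrm{opt}}\le\frac{24M^2}{vJ}.$$

**Remark 2.** Our general constants $w_m,c_m,C_d,L_d$ grow quickly and are not optimized. We do not determine the optimal dependence on $d$ between regimes (b) and (c). We also leave open whether fillers can be avoided in Theorem 2 for every $m$.

### 3.4 Results for Randomized Orders and Nonstationary Answers

Two elementary comparisons put these results in context. The first concerns *full randomization*, the design without fillers that uses all $(dJ)!$ item orders.

**Proposition 2.** *Under Assumption 1, every design without fillers has $\lambda\ge d/(dJ-1)$. Full randomization has $\delta=0$ and $\lambda=d/(dJ-1)$. For every $F$ and $\varepsilon$, it has the smallest maximum bias among designs without fillers.*

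The single form of Theorem 3(a) therefore has a value of $\lambda$ within a factor of 24 of full randomization. The second comparison shows what stationarity contributes.

**Proposition 3.** *Let careless answers be independent of the form but otherwise arbitrary.*

*(a) On any single form and for any $i\ne j$, they can produce $(S_i,S_j)=\pm(M,-M)$, each sign with probability $1/2$.*

*(b) If $\mathrm{Cov}_H[S_i,S_j]=0$ for all $i\ne j$ and all such $H$, then $d\le m$. Conversely, such a design exists if $d\le m$ and there is a Hadamard matrix of order $m$.*

The contamination in part (a) is the one behind the breakdown value of Welz et al. (2023). By part (b), stationarity exactly doubles the number of scales that can be kept uncorrelated among careless respondents when $m$ is a Hadamard order.

## 4 Evaluation at Various Designs

### 4.1 Breakdown Value

Consider the *alternating* order $X^+X^-\cdots X^+X^-\,Y^-Y^+\cdots Y^-Y^+$. The zigzag $\pm(M,-M,M,\dots)$ with a fair random sign is stationary and yields the scores $\pm(M,-M)$. Hence $\delta=1$, and balance gains nothing.

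Such orders occur in practice. In the Ten-Item Personality Inventory (Gosling et al., 2003), all five scales are balanced and the reversed items are exactly the even-numbered ones. The zigzag makes all five scores extreme, so again $\delta=1$.

In contrast, the *mirrored* order (1), which is the smallest case of Theorem 2, has $\delta=0$. Three or four scales need exactly two forms to reach breakdown value one. Five or six scales need exactly three forms. For the latter case, Remark A.1 gives a design with eight items per scale in which one third of the positions are fillers.

### 4.2 Maximum Bias Curves

We take the centered five-category distribution of Welz et al. (2023), which has $M=2$ and item variance $1.6$. With a within-scale item correlation of $0.4$, the score variance is $V=1.6\,(1+0.4(J-1))/J$. Table 1 evaluates (2) for two scales with true correlation $0.3$ and 10% careless respondents. The mirrored column uses the bound $\lambda\le4/J$ of Remark A.2.

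| $J$ | Breakdown value, alternating | Correlation, alternating with zigzag | Lowest correlation, mirrored | Lowest correlation, fully randomized |
|---|---|---|---|---|
| 4 | 0.180 | −0.136 | ≥ 0.199 | 0.262 |
| 16 | 0.149 | −0.205 | ≥ 0.258 | 0.288 |
| 64 | 0.141 | −0.226 | ≥ 0.287 | 0.297 |

Table 1: Effects of stationary careless responding at $\varepsilon=0.1$ and $\rho_{12}=0.3$. The mirrored and fully randomized designs have breakdown value one.

With the alternating order, the sign is reversed and longer scales do worse, as Welz et al. (2023) warn. With the same items in mirrored order, the sign is preserved and the guarantee improves with length. This comparison holds $\varepsilon$ fixed. It does not account for long questionnaires making more respondents careless, and it does not cover faking, which depends on item content.

## A Proofs

### A.1 Useful Lemmata

Throughout, $z=e^{\mathrm i\theta}$, and $z^t$ means $e^{\mathrm it\theta}$. For a design, define

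$$P_i^f(z)=\sum_t a^f_{it}z^t,\qquad W_{ij}(\theta)=\frac1m\sum_{f=1}^m\operatorname{Re}\Big(P_i^f(z)\overline{P_j^f(z)}\Big)=\sum_{k=0}^{N-1}c_{ij}(k)\cos k\theta,$$

where $c_{ij}(k)=m^{-1}\sum_f\sum_{|s-t|=k}a^f_{is}a^f_{jt}$. Each $mc_{ij}(k)$ is an integer. Moreover, $c_{ii}(0)=J$, and $c_{ij}(0)=0$ for $i\ne j$. Shifting all position labels by the same real number leaves $W_{ij}$ unchanged.

For $H\in\mathcal H$ with $\gamma(k)=\mathbb E_H[Z_tZ_{t+k}]$, expanding the scores gives

$$J^2h_{ij}=\sum_kc_{ij}(k)\gamma(k). \tag{A.1}$$

**Lemma A.1.** *Let $\Delta=\max_{i\ne j}\max_\theta|W_{ij}(\theta)|$ and $\Gamma=\max_i\max_\theta W_{ii}(\theta)$. Then*

$$\frac{\Delta}{2J^2}\le\delta\le\frac\Delta{J^2}\qquad\text{and}\qquad\frac\Gamma{2J^2}\le\lambda\le\frac\Gamma{J^2}.$$

*Proof.* Let $\ell$ be the linear map that sends $\cos k\theta$ to $\gamma(k)$ for $0\le k<N$. By the Fejér–Riesz theorem, a nonnegative cosine polynomial of degree less than $N$ equals $|\sum_{t=1}^Nb_tz^t|^2$ for some real $b_t$. Its image under $\ell$ is $\mathbb E_H[(\sum_tb_tZ_t)^2]\ge0$. Apply this to $\|W_{ij}\|_\infty\pm W_{ij}$. By (A.1),

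$$J^2|h_{ij}|\le\gamma(0)\|W_{ij}\|_\infty\le M^2\|W_{ij}\|_\infty,$$

which proves the upper bounds.

For the lower bounds, fix $\theta$ and draw $\varphi$ uniformly from $[0,2\pi)$. Given $\varphi$, let the $Z_t\in\{-M,M\}$ be independent with means $M\cos(t\theta+\varphi)$. Then $\mathbb E[Z_t]=0$, $\gamma(0)=M^2$, and $\gamma(k)=\frac12M^2\cos k\theta$ for $k\ge1$. Hence $J^2h_{ij}=\frac12M^2\big(W_{ij}(\theta)+c_{ij}(0)\big)$, and it remains to maximize over $\theta$. □

Call a polynomial *ternary* if its coefficients lie in $\{-1,0,1\}$. Its *weight* is the number of nonzero coefficients. The next lemma supplies a substitute for a Hadamard matrix in every order.

**Lemma A.2.** *For every $m$ there is an $m\times m$ matrix $U(z)$ of ternary polynomials, all of the same weight $w_m\ge1$, whose rows are orthogonal in $\mathbb C^m$ whenever $|z|=1$.*

*Proof.* Call a nonzero $m\times m$ matrix $U$ of ternary polynomials *admissible* if $U(z)U(z)^*$ is a scalar matrix for each $z$ on the unit circle. Call a real matrix *realizable* if it is a positive multiple of the matrix of weights of an admissible $U$. The identity matrix is realizable. We must show that the matrix with all entries $1/m$ is realizable.

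*Step 1: Products of realizable matrices are realizable.* Let $U$ and $U'$ be admissible, and let $L$ exceed all degrees in $U$. Consider

$$U(z)\,\operatorname{diag}\big(1,z^L,\dots,z^{(m-1)L}\big)\,U'(z^{mL}).$$

This matrix times its conjugate transpose is scalar. When an entry is expanded, its monomials have exponents $s+(k-1)L+tmL$ with $0\le s<L$ and $1\le k\le m$. Such an exponent determines $(s,k,t)$, so no two monomials coincide. The product is therefore ternary, and its weight matrix is the product of the two weight matrices.

*Step 2: Mixing two coordinates is realizable.* For positive integers $p$ and $q$, let

$$g_+=\sum_{t=1}^p(z^t+z^{-t}),\qquad g_-=\sum_{t=p+1}^{p+q}(z^t-z^{-t}).$$

On the unit circle, $g_+$ is real and $g_-$ is purely imaginary. Hence

$$g_+\overline{g_-}+g_-\overline{g_+}=0\qquad\text{and}\qquad|g_++g_-|^2=|g_+|^2+|g_-|^2.$$

Place the block $\begin{pmatrix}g_+&g_-\\ g_-&g_+\end{pmatrix}$ in rows and columns $k$ and $l$. Put $g_++g_-$ in the other diagonal entries and zero elsewhere. After multiplication by $z^{p+q}$, this matrix is admissible. Its nonzero weights are $2p$, $2q$, and $2(p+q)$. It thus realizes the linear map

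$$(x_k,x_l)\mapsto\big((1-s)x_k+sx_l,\ sx_k+(1-s)x_l\big),\qquad s=\frac q{p+q},$$

which leaves the other coordinates fixed. Every rational $s\in(0,1)$ arises in this way.

*Step 3: Averaging is a product of such maps.* Suppose that the first $n-1$ coordinates equal $x$ and the $n$-th equals $y$. For $k=1,\dots,n-1$ in turn, mix coordinates $k$ and $n$ with $s=1/(n-k+1)$.

If $(x,y)=(0,n)$, then step $k$ sets coordinate $k$ to $1$ and coordinate $n$ to $n-k$. The first $n$ coordinates therefore end up equal. The maps are linear and fix constant vectors, so the same holds for all $(x,y)$.

Carry this out for $n=2,\dots,m$. The resulting product makes all coordinates equal and preserves their sum, so all its entries are $1/m$. By Steps 1 and 2, it is realizable. □

**Remark A.1.** A Hadamard matrix satisfies the lemma with $w_m=1$. For $m=3$, put $x=1-z$ on the diagonal and $y=z^2-1$ elsewhere. Distinct rows have inner product $|x+y|^2-|x|^2$, which vanishes because $x+y=-zx$. Thus one can take $w_3=2$. The construction in Section A.4 then gives $N=\frac32dJ$ for every $J$ divisible by eight.

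We need two further tools. First, let $R_n(z)$ be the polynomial whose coefficients are the first $n$ terms of the Rudin–Shapiro sequence. These coefficients are $\pm1$, and Theorem 1 of Balister (2019) states that $|R_n(z)|\le\sqrt{6n-2}-1$ for $|z|=1$. In particular,

$$|R_n(z)|^2\le6n. \tag{A.2}$$

Second, for a real polynomial $B$, define its two *mirror extensions*

$$B^\pm(z)=z^{1/2}B(z)\pm z^{-1/2}B(z^{-1}).$$

On the unit circle,

$$B^+\text{ is real},\qquad B^-\text{ is purely imaginary},\qquad|B^\pm|\le2|B|. \tag{A.3}$$

Suppose that $B_1,\dots,B_d$ are ternary of weight $L/2$, vanish at $z=1$, and have supports that partition $\{0,\dots,dL/2-1\}$. Then any choice of their mirror extensions defines a form without fillers, with $L$ items per scale and positions labelled by consecutive half-integers.

**Lemma A.3.** *If four divides $L$, there is a form without fillers, with $L$ items per scale, whose polynomials $K_1,\dots,K_d$ satisfy $|K_i|^2\le24L$ on the unit circle. Moreover, $K_i$ is real for odd $i$ and purely imaginary for even $i$.*

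*Proof.* Let $B(z)=(1-z)R_{L/4}(z^2)$. It has $L/2$ consecutive coefficients $\pm1$ and vanishes at $z=1$. By (A.2), $|B|^2\le6L$. Put $B_i=z^{(i-1)L/2}B$. Take $K_i=B_i^+$ for odd $i$ and $K_i=B_i^-$ for even $i$, and apply (A.3). □

**Remark A.2.** If $L=4^l$, the constant 24 can be replaced by 4, both here and in Theorem 2. Define $p_0=q_0=1$ and $p_{k+1},q_{k+1}=p_k\pm z^{2^k}q_k$. By induction, $|p_k|^2+|q_k|^2=2^{k+1}$, and $q_k(1)=0$ for odd $k$. We may therefore use $B=q_{2l-1}$, which has $L/2$ coefficients $\pm1$ and satisfies $|B|^2\le L$.

### A.2 Proof of Proposition 1

Since $\mathbb E_H[S_i]=0$, we have $\mathbb E_G[S_i]=(1-\varepsilon)\mu_i$. For all $i$ and $j$, it follows that

$$\mathrm{Cov}_G[S_i,S_j]=(1-\varepsilon)\big(\mathrm{Cov}_F[S_i,S_j]+\varepsilon\mu_i\mu_j+\kappa h_{ij}\big).$$

This proves (2).

(a) In Definition 2, $\rho_{ij}=\pm1$ and $\mu_i\mu_j=\rho_{ij}\mu^2$. Thus $\rho_{ij}T_{ij}(G)$ has the sign of $V+\varepsilon\mu^2+\kappa\rho_{ij}h_{ij}$. The minimum of this expression over signs, pairs, and $H$ is $V+\varepsilon\mu^2-\kappa\delta M^2$. Breakdown therefore occurs at $\varepsilon\in(0,1)$ exactly when

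$$(1-\varepsilon)\big(V/\varepsilon+\mu^2\big)\le\delta M^2.$$

The left side decreases strictly from $\infty$ to $0$ on $(0,1]$, which gives the stated equation. Since $V\le V+\varepsilon^*\mu^2\le M^2$, the equation implies $\varepsilon^*\delta\le1-\varepsilon^*\le\delta M^2/V$. The first of these inequalities gives $1-\varepsilon^*\ge\delta/(1+\delta)\ge\delta/2$.

(b) Independent fair answers $\pm M$ give $h_{ij}=0$ and $h_{ii}=h_{jj}=M^2/J$. Substituting in (2) yields the lower bound. For any $H\in\mathcal H$, (2) reads $T_{ij}(G)=(\rho_{ij}+\kappa h_{ij}/V)/D$ with $1\le D\le1+\kappa\lambda M^2/V$. Hence

$$|T_{ij}(G)-\rho_{ij}|\le\kappa|h_{ij}|/V+|\rho_{ij}|(D-1),$$

which yields the upper bound. □

### A.3 Proof of Theorem 1

Regard $u_i(\theta)=m^{-1/2}\big(P_i^1(z),\dots,P_i^m(z)\big)\in\mathbb C^m$ as a vector in $\mathbb R^{2m}$. The Gram matrix of these $d$ real vectors is $(W_{ij}(\theta))$.

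(a) The polynomials $P_i^1$ are nonzero, so there is a $\theta$ at which all $u_i(\theta)$ are nonzero. Since $d>2m$, these vectors cannot be pairwise orthogonal. Hence some $W_{ij}$ with $i\ne j$ is not identically zero. Let $n$ be the largest index with $c_{ij}(n)\ne0$. Then $n\ge1$ and $|c_{ij}(n)|\ge1/m$.

Let $Z_1,\dots,Z_n$ be independent fair answers $\pm M$, and continue the sequence with period $n$. This distribution belongs to $\mathcal H$, with $\gamma(k)=M^2$ if $n$ divides $k$ and $\gamma(k)=0$ otherwise. Only the term $k=n$ survives in (A.1). Thus $|h_{ij}|\ge M^2/(mJ^2)$.

(b) Fix $\theta$. At most $2m$ indices $i$ satisfy $W_{ii}(\theta)>2m\Delta$. Otherwise, $2m+1$ of the vectors would have a strictly diagonally dominant Gram matrix, and so would be linearly independent in $\mathbb R^{2m}$. Therefore

$$\sum_{i=1}^dW_{ii}(\theta)\le2m\Gamma+2md\Delta.$$

The left side has mean $dJ$ over $\theta\in[0,2\pi)$. Lemma A.1 now gives $dJ\le4mJ^2(\lambda+d\delta)$, which is the first claim. The second follows from $\lambda\le1$. □

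### A.4 Proof of Theorem 2

Take $U$ from Lemma A.2. Put $L=J/w_m$, and take $K_1,\dots,K_d$ from Lemma A.3. Since $d\le2m$, we may define

$$P_i^f(z)=U_{\lceil i/2\rceil,f}\big(z^{dL}\big)\,K_i(z).$$

The supports of the $K_i$ partition a set of $dL$ consecutive positions. For each $f$, the $P_i^f$ therefore have coefficients in $\{-1,0,1\}$, disjoint supports, and weight $w_mL=J$. They vanish at $z=1$, so they are balanced. Filling the unused positions gives a design of length $N=(\deg U+1)dL$, where $\deg U$ is the largest degree of an entry. We may thus take $c_m=\deg U+1$. If $U$ is a Hadamard matrix, then $N=dJ$ and there are no fillers.

For all $i$ and $j$,

$$W_{ij}(\theta)=\frac1m\operatorname{Re}\Big(K_i(z)\overline{K_j(z)}\sum_{f=1}^mU_{\lceil i/2\rceil,f}(z^{dL})\,\overline{U_{\lceil j/2\rceil,f}(z^{dL})}\Big).$$

Let $i\neq j$. If $\lceil i/2\rceil\ne\lceil j/2\rceil$, the sum vanishes. Otherwise the sum is real, and $K_i\overline{K_j}$ is purely imaginary because $i$ and $j$ have opposite parity. In both cases $W_{ij}\equiv0$.

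Finally, $W_{ii}\le w_m^2\cdot24L=24w_mJ$. Lemma A.1 gives $\delta=0$ and $\lambda\le24w_m/J$. □

### A.5 Proof of Theorem 3

(a) Apply Lemma A.3 with $L=J$, and then Lemma A.1.

(b) We give $d-1$ scales periodic layouts with coprime periods, arranged so that their pairwise products telescope. The last scale fills the remaining positions and is separated from the others by mirror symmetry.

*Construction.* Put $r=d-1$ and $n=J/4$. Choose distinct primes $q_1,\dots,q_r\ge2r+1$, and let $Q$ be their product. By the Chinese remainder theorem, there are integers $0<e_i<Q$ with

$$e_i\equiv1\pmod{q_i},\qquad e_i\equiv0\pmod{q_j}\quad\text{for }j\ne i.$$

Assume that $J\ge L_d:=4rQ$. Let $\mathcal A_i$ consist of the $n$ smallest nonnegative integers whose residue modulo $q_i$ lies in $\{0,2,\dots,q_i-3\}$. With $y=z^r$, define

$$A_i(y)=\sum_{u\in\mathcal A_i}y^u,\qquad B_i(z)=z^{i-1}(1-y^{e_i})A_i(y),\qquad i=1,\dots,r.$$

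*These polynomials extend to a form.* The residues of $\mathcal A_i+e_i$ modulo $q_i$ lie in $\{1,3,\dots,q_i-2\}$, so this set is disjoint from $\mathcal A_i$. Thus $B_i$ is ternary of weight $2n$, and it vanishes at $z=1$. Different $B_i$ are supported on different residue classes modulo $r$.

The elements of $\mathcal A_i$ are $2k+\lfloor 2k/(q_i-1)\rfloor$ for $k=0,\dots,n-1$. Each is at most $(2+1/r)n$. Every exponent of $B_i$ is therefore at most

$$(r-1)+(2r+1)n+r(Q-1)<(2r+2)n=dJ/2,$$

where we used $n\ge rQ$.

Exactly $2n$ exponents in $\{0,\dots,dJ/2-1\}$ remain unused. Let $B_d$ have coefficient $+1$ on $n$ of them and $-1$ on the others. Then

$$P_i=B_i^-\quad(i\le r),\qquad P_d=B_d^+$$

defines a form without fillers.

*Bounding the covariances.* By (A.3), $W_{id}\equiv0$ for $i\le r$. Now let $i,j\le r$ be distinct. The set $\mathcal A_i$ is a $q_i$-periodic set restricted to $[0,\max\mathcal A_i]$, and $q_i$ divides $e_j$. The coefficient of $y^u$ in the ternary polynomial $(1-y^{e_j})A_i(y)$ therefore vanishes for $e_j\le u\le\max\mathcal A_i$. At most $2e_j<2Q$ nonzero coefficients remain. The same holds with $i$ and $j$ exchanged. Regrouping the factors gives

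$$|B_iB_j|=\big|(1-y^{e_j})A_i(y)\big|\cdot\big|(1-y^{e_i})A_j(y)\big|\le4Q^2.$$

By (A.3), $\Delta\le C_d:=16Q^2$. Lemma A.1 gives $\delta\le C_d/J^2$.

*The case $d=3$.* For $n\ge2$, use instead

$$B_1=(1-z^4)\sum_{k=0}^{n-1}z^{6k},\qquad B_2=z(1-z^6)\sum_{k=0}^{n-1}z^{4k}.$$

Both are ternary of weight $2n$, vanish at $z=1$, and have degree less than $6n$. The first has only even exponents and the second only odd ones. Moreover, $|B_1B_2|=|1-z^{6n}|\,|1-z^{4n}|\le4$. Completing the form as above gives $\Delta\le16$.

(c) Start from the form in (b) with $L$ items per scale, and replace each $P_i(z)$ by $P_i(z^b)R_b(z)$. This replaces every position by a block of $b$ positions. The result is a balanced form without fillers that has $J=bL$ items per scale. Each $W_{ij}(\theta)$ becomes $W_{ij}(b\theta)|R_b(z)|^2$. By (A.2), the new form has $\Delta\le6bC_d$ and $\Gamma\le6bL^2$. Lemma A.1 completes the proof. □

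### A.6 Proof of Corollary 1

By Proposition 1(a), $\delta/2\le1-\varepsilon^*\le\delta M^2/v$. Part (a) follows from Theorem 2. The lower bounds in (b) and (c) follow from Theorem 1. The upper bounds follow from parts (b) and (a) of Theorem 3, respectively, by listing the same form $m$ times. □

### A.7 Proof of Proposition 2

Here $N=dJ$ is even. Let $Z$ be exchangeable, with $\alpha=\mathbb E[Z_1^2]$ and $\beta=\mathbb E[Z_1Z_2]$. For every design, balance and disjointness give $h_{ij}=0$ for $i\ne j$ and $h_{ii}=(\alpha-\beta)/J$. Since $-\alpha/(N-1)\le\beta\le\alpha\le M^2$, we obtain

$$(h_{ij})=tM^2I_d\qquad\text{for some }t\in\Big[0,\frac d{dJ-1}\Big]. \tag{A.4}$$

A uniformly random arrangement of $N/2$ answers $M$ and $N/2$ answers $-M$ attains the upper endpoint. Straightlining attains $t=0$. Mixtures of the two therefore produce every matrix in (A.4), in every design without fillers.

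Under full randomization, the scores are distributed like those of one fixed form applied to a uniformly permuted answer sequence. That sequence is exchangeable, so only the matrices in (A.4) occur. By (2), the bias depends on the design and on $H$ only through $(h_{ij})$. All three claims follow. □

### A.8 Proof of Proposition 3

(a) Let $x\in\{-M,M\}^N$ agree with $Ma_i$ on the support of $a_i$ and with $-Ma_j$ on the support of $a_j$. Take $H$ uniform on $\{x,-x\}$.

(b) For $x\in\mathbb R^N$, put $y_i(x)=(\langle a_i^f,x\rangle)_{f=1}^m\in\mathbb R^m$. Taking $H$ uniform on $\{x,-x\}$ shows that $\langle y_i(x),y_j(x)\rangle=0$ for all $i\ne j$ and all $x\in\{-M,M\}^N$. This inner product is a multilinear polynomial in $x$, because the supports within each form are disjoint. It therefore vanishes on all of $\mathbb R^N$. Choosing $x$ such that every $y_i(x)$ is nonzero gives $d\le m$.

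Conversely, let $U$ be a Hadamard matrix, normalized so that its first row consists of ones. Take any form $(a_1,\dots,a_d)$ and put $a_i^f=U_{if}a_i$. Orthogonality of the rows gives $\mathbb E_H[S_iS_j]=0$ for $i\ne j$, and $\mathbb E_H[S_i]=0$ for $i\ge2$. Hence all covariances between distinct scores vanish. □
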